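# Orthants and boxes as positivity sets

Claude

*Autonomous unpublished manuscript*

Let $d(\mathscr C)$ denote the least dimension of a vector space of real functions whose positivity sets $\{g>0\}$ include every member of a class $\mathscr C$. The open orthants of $\mathbb R^n$ have $3^n-1\le d\le 3^n+2^n-2$, and the open boxes have $d=(1+o(1))5^n$. The same bounds hold on $\mathbb Q^n$, although on finite sets dimensions $n+1$ and $2n+1$ are known to suffice. The upper bound for orthants extends to intersections of any $n$ chains, provided that each chain has finite $d$. On large finite grids, the lower bounds persist for spaces spanned by integer-valued functions of polynomial size. For $n\ge2$, open orthants can be represented in finite dimension by $C^r$ functions for every finite $r$, but not by $C^\infty$ functions.

## 1. Introduction

For a real function $g$ on a set $X$, write $\mathrm{pos}(g):=\{x:g(x)>0\}$, and for a set $G$ of such functions write $\mathrm{pos}(G):=\{\mathrm{pos}(g):g\in G\}$. To a class $\mathscr C$ of subsets of $X$ we attach the number

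$$d(\mathscr C):=\min\{\dim G:\ G\text{ a vector space of real functions on }X,\ \mathscr C\subset\mathrm{pos}(G)\},$$

with $d(\mathscr C)=+\infty$ if no finite-dimensional space will do. No regularity is required of the functions. The Vapnik–Chervonenkis number $V(\mathscr C)$, which is one more than the VC dimension, is at most $d(\mathscr C)+1$ [5, 6]. Embeddings into the classes $\mathrm{pos}(G)$ were studied by Ben-David and Litman [3]. For finite $X$, $d(\mathscr C)$ differs by at most 1 from the sign-rank of the incidence matrix of $\mathscr C$; see [1].

Call a class linearly ordered by inclusion a *chain*. Wenocur and Dudley [16] treated two kinds of classes with $V\le n+1$: the intersections of $n$ chains, and the classes $\mathrm{pos}(f+H)$ with $\dim H=n$. We ask whether classes of the first kind are contained in classes of the second, and at what cost in dimension. The basic examples are the open orthants and open boxes,

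$$\mathscr O_n:=\Big\{\prod_{i=1}^n(-\infty,a_i):a\in\mathbb R^n\Big\},\qquad \mathscr B_n:=\Big\{\prod_{i=1}^n(a_i,b_i):a,b\in\mathbb R^n,\ a_i<b_i\Big\}.$$

We write $\mathscr C|X$ for the class of traces on $X$.

On finite sets there is no cost, by a rescaling used by Pach and Tardos [13]. Indeed, on $\mathbb Z^n$ the orthant with corner $a\in\mathbb Z^n$ is the positivity set of

$$1-\sum_{i=1}^n(n+1)^{x_i-a_i}.\tag{1.1}$$

Hence $d(\mathscr O_n|\mathbb Z^n)\le n+1$, and likewise $d(\mathscr B_n|\mathbb Z^n)\le 2n+1$. This construction needs gaps between consecutive coordinate values. Polynomials are no substitute, by Minsky and Papert's argument for intersections of two half-planes [11].

The effect of intersections on the sign-rank of finite matrices has been studied in [4, 7, 8]. In view of (1.1), however, restriction to a finite set cannot give a superlinear lower bound here. We know of no earlier superlinear lower bound for $d(\mathscr O_n)$, nor of a proof that $d(\mathscr O_2)$ is finite.

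We shall show that for every $X\subset\mathbb R^n$ that is dense in some open box,

$$3^n-1\le d(\mathscr O_n|X)\le 3^n+2^n-2,\tag{1.2}$$

$$5^n-2^n\le d(\mathscr B_n|X)\le 5^n+(5n+3)3^{n-1}.\tag{1.3}$$

Section 2 gives the upper bounds and their extension to general chains. Section 3 proves a dimension inequality, from which Section 4 derives the lower bounds and a version for finite grids. Section 5 concerns the smoothness of the representing functions.

## 2. Intersections of chains, and upper bounds

We approximate $\operatorname{sgn}(a-x)$ by a quotient and then clear denominators, as in the work of Beigel, Reingold and Spielman [2]. Here the approximation must be uniform even when $x$ is arbitrarily close to $a$.

**Lemma 2.1.** *For every $\delta>0$ there are real functions $\varphi,\psi$ on $[0,1)$ such that*

$$p(x,a):=\psi(a)-\psi(x),\qquad q(x,a):=(\varphi(a)-\varphi(x))^2$$

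*satisfy $q>0$ and $|p/q-\operatorname{sgn}(a-x)|<\delta$ whenever $x\ne a$.*

**Proof.** Let $\beta_j(x)$, $j\ge1$, be the binary digits of $x$, in the expansion that does not end in an infinite string of 1's. For a large integer $M$, set

$$\varphi(x):=\sum_j\beta_j(x)M^{-j},\qquad\psi(x):=\sum_j\beta_j(x)M^{-2j}.$$

If $x<a$ and their digits first differ in place $j$, then both $M^j(\varphi(a)-\varphi(x))$ and $M^{2j}(\psi(a)-\psi(x))$ are within $1/(M-1)$ of 1. The case $x>a$ follows by symmetry. ∎

**Theorem 2.2.** *For all $n\ge1$, $d(\mathscr O_n)\le3^n+2^n-2$ and $d(\mathscr B_n)\le5^n+(5n+3)3^{n-1}$.*

**Proof.** Identify $\mathbb R$ with $(0,1)$ by an increasing bijection. Put $p_i:=p(x_i,a_i)$, $q_i:=q(x_i,a_i)$ and

$$g_a:=2\prod_ip_i-\prod_i(2q_i-p_i).$$

If some $x_i=a_i$, then $g_a(x)=0$. Otherwise $g_a(x)$ has the sign of $2\prod s_i-\prod(2-s_i)$, where $s_i:=p_i/q_i$. This polynomial equals 1 at $(1,\dots,1)$ and is at most $-1$ at the other points of $\{-1,1\}^n$. So for $\delta$ small enough, depending only on $n$, $\mathrm{pos}(g_a)$ is the orthant with corner $a$.

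Let $\chi:=2\varphi^2+\psi$. The first product in $g_a$ is a linear combination of the $2^n$ products whose $i$th factor is $1$ or $\psi(x_i)$. The second is a combination of the $3^n$ products whose $i$th factor is $1$, $\varphi(x_i)$ or $\chi(x_i)$. The constant 1 is on both lists, and two of the products occur only in the fixed combination

$$f:=2(-1)^n\prod_i\psi(x_i)-\prod_i\chi(x_i).$$

Thus every $g_a$ lies in $f+H$, for one space $H$ with $\dim H\le3^n+2^n-3$.

For boxes, put $P_i:=-p(x_i,a_i)p(x_i,b_i)$, $Q_i:=q(x_i,a_i)q(x_i,b_i)$ and

$$g_{a,b}:=\prod_iP_i+\sum_iQ_i\prod_{j\ne i}P_j-n\prod_iQ_i.$$

This vanishes if some $x_i\in\{a_i,b_i\}$. Otherwise $s_i:=P_i/Q_i$ is near 1 or near $-1$ according as $x_i$ is in $(a_i,b_i)$ or not, and $g_{a,b}$ has the sign of $\prod_i s_i+\sum_i\prod_{j\ne i}s_j-n$. At a point of $\{-1,1\}^n$ with $k$ negative entries, this polynomial equals $(-1)^k(1+n-2k)-n$. That is 1 for $k=0$ and at most $-1$ for $k\ge1$, so $\mathrm{pos}(g_{a,b})$ is the box.

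Finally, $P_i$ is quadratic in $\psi(x_i)$ and $Q_i$ is quartic in $\varphi(x_i)$. Hence the $g_{a,b}$ span a space of dimension at most $3^n+5n3^{n-1}+5^n$. ∎

**Theorem 2.3.** *Let $\mathscr C_1,\dots,\mathscr C_n$ be chains on $X$, and let $\mathscr C:=\{C_1\cap\dots\cap C_n:C_i\in\mathscr C_i\}$. If every $d(\mathscr C_i)$ is finite, or if $X$ is countable, then $d(\mathscr C)\le3^n+2^n-2$.*

**Proof.** Fix $i$. The members of $\mathscr C_i$ are open in some topology on $X$ with a countable base $U_1,U_2,\dots$. In the first case take the topology induced by a basis of a representing space, and in the second take the discrete topology. Following Rader's construction of utility functions [14], let

$$\tau(C):=\sum_{k:\,U_k\subset C}2^{-k},\qquad f_i(x):=\sup\{\tau(C):x\notin C\in\mathscr C_i\},$$

with $\sup\emptyset:=-1$.

Let $C\in\mathscr C_i$. If $x\notin C$, then $f_i(x)\ge\tau(C)$. If $x\in U_k\subset C$, then every member of the chain that omits $x$ is a subset of $C$ not including $U_k$, so $f_i(x)\le\tau(C)-2^{-k}$. Hence $C=\{f_i<\tau(C)\}$. Every member of $\mathscr C$ is therefore the inverse image of an open orthant under $(f_1,\dots,f_n)$, and Theorem 2.2 applies. ∎

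When $X$ belongs to every chain, $\mathscr C$ includes each $\mathscr C_i$. In that case $d(\mathscr C)$ is finite if and only if every $d(\mathscr C_i)$ is.

The proof also shows why we use open orthants. If the chain of closed rays in $\mathbb R$ had finite $d$, the intervals $(f_1(t),\tau((-\infty,t]))$, $t\in\mathbb R$, would be nonempty and pairwise disjoint, which is impossible.

## 3. Functions that vanish on coordinate hyperplanes

In this section $T=T_1\times\dots\times T_n$, where $T_i$ is a subset of an open interval $I_i$ that meets every open subinterval in an uncountable set. An empty product of sets is a single point. A *line* of $T$ is obtained by fixing all coordinates but one.

**Definition.** A finite-dimensional space $G$ of continuous functions on $T$ is *regular* if, on each line, each $g\in G$ either vanishes identically or has only finitely many zeros.

Subspaces of a regular space are regular, and so are its restrictions to hyperplanes $x_i=t$. A member of a regular space that vanishes on a nonempty open subset of $T$ vanishes on all of $T$, as one sees by moving along lines in each direction in turn.

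Write $T=T_1\times T'$ and $R_tg:=g(t,\cdot)$. A subspace $\Psi$ of $\ker R_t$ always satisfies $\dim G\ge\dim\Psi+\dim R_tG$. The next lemma shows that nonnegativity forces a third term. In the example $(x-t)^2$, that term accounts for the vanishing of the first derivative, but no differentiability is assumed.

**Lemma 3.1.** *Let $G$ be regular, $S\subset T_1$ uncountable, and $A$ a nonempty countable set. For $\alpha\in A$, let $Z_\alpha\subset T'$, and let $O_\alpha\subset T'$ be nonempty and open. Suppose that for $t\in S$ and $\alpha\in A$ we are given a nonzero $g_{t,\alpha}\in G$ that vanishes on $\{t\}\times T'$ and on $T_1\times Z_\alpha$, and is nonnegative on $T_1\times O_\alpha$. Put $\Psi_t:=\operatorname{span}\{g_{t,\alpha}:\alpha\in A\}$.*

*Then there are $t\in S$ and a nonzero linear map $L:\Psi_t\to R_tG$ such that each $Lg_{t,\alpha}$ vanishes on $Z_\alpha$ and is nonnegative on $O_\alpha$, and*

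$$\dim G\ge\dim\Psi_t+\dim R_tG+\operatorname{rank}L.\tag{3.1}$$

**Proof.** Let $N_t$ be the kernel of $R_t$ in $G$, so that $\Psi_t\subset N_t$. We may assume that $\dim\Psi_t$ and $\dim N_t$ are constant on $S$. The points $(t,(g_{t,\alpha})_\alpha)$ form an uncountable subset of the separable metrizable space $\mathbb R\times G^A$. So there are $t\in S$ and distinct $t_k\in S$ with $t_k\to t$ and $g_{t_k,\alpha}\to g_\alpha:=g_{t,\alpha}$ for every $\alpha$.

In the Grassmannians of $G$, every limit point of the $\Psi_{t_k}$ includes $\Psi:=\Psi_t$. By continuity, every limit point of the $N_{t_k}$ is included in $N_t$. As the dimensions agree, $\Psi_{t_k}\to\Psi$ and $N_{t_k}\to N_t$.

Write $N_t=\Psi\oplus M$ and $G=\Psi\oplus M\oplus Y$. Then $R_t$ maps $Y$ isomorphically onto $R_tG$. For large $k$ there are linear maps $U_k:\Psi\to M$, $\ P_k,Q_k:\Psi\to Y$ and $D_k:M\to Y$ with

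$$\Psi_{t_k}=\{g+U_kg+P_kg:g\in\Psi\},$$

$$N_{t_k}=\{g+m-Q_kg+D_km:g\in\Psi,\ m\in M\}.$$

The inclusion $\Psi_{t_k}\subset N_{t_k}$ gives $P_k+Q_k=D_kU_k$, whence

$$\operatorname{rank}(P_k+Q_k)\le\dim M.\tag{3.2}$$

Let $g_\alpha^k$ be the $\Psi$-component of $g_{t_k,\alpha}$. Then $g^k_\alpha\to g_\alpha$, and

$$R_tg_{t_k,\alpha}=R_tP_kg^k_\alpha,\qquad R_{t_k}g_\alpha=R_{t_k}Q_kg_\alpha.\tag{3.3}$$

For a fixed $\alpha$, regularity gives $R_{t_k}g_\alpha\ne0$ for all large $k$. Thus $\lambda_k:=\|P_k\|+\|Q_k\|>0$. Along a subsequence, $P_k/\lambda_k\to P$ and $Q_k/\lambda_k\to Q$, where $P$ and $Q$ are not both zero. Dividing (3.3) by $\lambda_k$ and taking pointwise limits, we find that both $R_tPg_\alpha$ and $R_tQg_\alpha$ vanish on $Z_\alpha$ and are nonnegative on $O_\alpha$.

Put $L:=R_t(P+Q)$. By (3.2), $\operatorname{rank}L\le\dim M$, which is (3.1). If $L$ were zero, both $R_tPg_\alpha$ and $R_tQg_\alpha$ would vanish on $O_\alpha$, and hence on $T'$. Then $Pg_\alpha=Qg_\alpha=0$ for all $\alpha$, so $P=Q=0$, a contradiction. ∎

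Consider a family of vectors in a finite-dimensional space, indexed by a dense subset of a product of intervals. Call it *stable* if the vectors indexed in any nonempty open set have the same span as the whole family. Every such family becomes stable on some smaller product of intervals with rational endpoints: choose one on which the span has least dimension. We shall repeatedly use the following immediate fact.

(∗) *If $(g_\alpha)$ is stable and a linear map $L$ is nonzero on its span, then $Lg_\alpha\ne0$ for a dense set of $\alpha$.*

Now fix integers $k_1,\dots,k_n\ge0$. For $1\le j\le k_i$, let $\varepsilon_{ij}=\pm1$, and let $W_{ij}$ be the intersection of $T_i$ with a nonempty open subinterval of $I_i$. For $a\in W:=\prod W_{ij}$, define

$$Z(a):=\{x\in T:x_i=a_{ij}\text{ for some }i,j\},$$

$$O(a):=\{x\in T:\varepsilon_{ij}(x_i-a_{ij})>0\text{ for some }i,j\}.$$

**Theorem 3.2.** *Let $G$ be regular. Suppose that for each $a$ in a dense subset of $W$ there is a nonzero $g_a\in G$ vanishing on $Z(a)$.*

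(a) *If each $g_a$ is nonnegative on $T$, then $\dim G\ge\prod_i(2k_i+1)$.*

(b) *If all $k_i\ge1$ and each $g_a$ is nonnegative on $O(a)$, then $\dim G\ge\prod_i(2k_i+1)-\prod_ik_i$.*

**Proof.** By normalizing the $g_a$ and taking limits, we may assume that they exist for all $a\in W$. The conditions pass to the limit: if $a^k\to a$, each point of $Z(a)$ is a limit of points of $Z(a^k)$, and each point of $O(a)$ lies in $O(a^k)$ for large $k$.

We prove (a) and then (b), each by induction on $n+\sum k_i$. The case $n=0$ is trivial. Put

$$\pi:=\prod_{i\ge2}(2k_i+1),\qquad\kappa:=\prod_{i\ge2}k_i.$$

If $k_1=0$, which happens only in (a), shrink $W$ to make $(g_a)$ stable, and choose $t$ with $R_t$ nonzero on its span. Then (∗) and induction give $\dim R_tG\ge\pi$, as required.

Let $k_1\ge1$. Write $a=(t,\alpha)$, where $t=a_{1k_1}$, and restrict $\alpha$ to a countable dense set $A$. For each $t$, the family $(g_{t,\alpha})_\alpha$ is stable on some product of rational intervals. One such product serves for an uncountable set $S$ of values of $t$, and we restrict $\alpha$ to it.

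Let $\alpha'$ consist of the entries of $\alpha$ with $i\ge2$. In $T'$, put $Z_\alpha:=Z(\alpha')$, and put $O_\alpha:=T'$ in case (a) and $O_\alpha:=O(\alpha')$ in case (b). Define $\Psi_t$ as in Lemma 3.1.

(a) Take $t$ and $L$ from the lemma. Induction, with $k_1-1$ in place of $k_1$, gives $\dim\Psi_t\ge(2k_1-1)\pi$. By (∗) and induction applied to $L\Psi_t$ on $T'$, we have $\dim R_tG\ge\operatorname{rank}L\ge\pi$. Now (3.1) gives $\dim G\ge(2k_1+1)\pi$.

(b) Let $\varepsilon:=\varepsilon_{1k_1}$. If $s\in S$, $t\in T_1$ and $\varepsilon(t-s)>0$, the functions $R_tg_{s,\alpha}$ are nonnegative on all of $T'$ and vanish on $Z_\alpha$. For fixed $s$, regularity gives $R_t\Psi_s\ne0$ for all but finitely many $t$. So by (∗) and (a),

$$\dim R_t\Psi_s\ge\pi\quad\text{for all but finitely many }t\in T_1\text{ with }\varepsilon(t-s)>0.\tag{3.4}$$

For every $s\in S$ we now have

$$\dim\Psi_s\ge(2k_1-1)\pi-(k_1-1)\kappa,\tag{3.5}$$

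by (3.4) if $k_1=1$ and by induction if $k_1\ge2$.

Choose $s\in S$ such that uncountably many $t\in S$ satisfy $\varepsilon(t-s)>0$. By (3.4) we may replace $S$ by an uncountable subset on which $\dim R_tG\ge\pi$.

If $n\ge2$, the sets $O_\alpha$ are nonempty, so Lemma 3.1 applies. By (∗) and induction, $\operatorname{rank}L\ge\pi-\kappa$. Then (3.1) and (3.5) give

$$\dim G\ge(2k_1-1)\pi-(k_1-1)\kappa+\pi+(\pi-\kappa)=(2k_1+1)\pi-k_1\kappa.$$

If $n=1$, then $\pi-\kappa=0$, and the same bound follows from $\dim G\ge\dim\Psi_t+\dim R_tG$. ∎

## 4. Lower bounds on dense sets and on grids

We must pass from arbitrary functions, perhaps defined on a countable set, to a regular space. The intermediate notion is a representation by weak inequalities, since these survive limits.

Orthants and boxes are treated together. For a nonempty open box $B$, the *parameter set* $\Pi(B)$ is $B$ in the case of orthants, and $\{(a,b)\in B\times B:a_i<b_i\text{ for all }i\}$ in the case of boxes. Let $C_w$ be the orthant or box with parameter $w$. Subboxes are always nonempty and open.

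**Definition.** Let $E\ne\{0\}$ be a finite-dimensional Euclidean space and $\Gamma\subset B\times E$. A nonzero $v\in E$ *fits* $w\in\Pi(B)$ if, for all $(x,u)\in\Gamma$,

$$\langle u,v\rangle\ge0\ \text{ when }x\in C_w,\qquad\langle u,v\rangle\le0\ \text{ when }x\notin\overline{C_w}.$$

We call $\Gamma$ a *model*, of dimension $\dim E$, if for every subbox $B'\subset B$:

(i) the vectors $u$ with $(x,u)\in\Gamma$ for some $x\in B'$ span $E$;

(ii) the set of $w\in\Pi(B')$ fitted by some vector has nonempty interior.

The restriction of a model to a subbox is a model. By compactness of the unit sphere, the parameters fitted by vectors from a given subspace form a closed subset of $\Pi(B)$.

**Lemma 4.1.** *If a model exists, then some model of least dimension is the graph of a continuous, nowhere zero map defined on a comeager subset of its box.*

**Proof.** Let $\Gamma\subset B\times E$ have least dimension. Let $\Gamma_1$ be the closure in $B\times E$ of

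$$\{(x,u/|u|):(x,u)\in\Gamma,\ u\ne0\}.$$

By (i), every $x\in B$ has a nonempty compact fiber in $\Gamma_1$. A vector that fits $w$ for $\Gamma$ also does so for $\Gamma_1$, because the inequalities are imposed over open subsets of $B$.

Choose a Borel selection $u(x)$ from the fibers [10, 12.13]. Its restriction to some comeager set $X$ is continuous [10, 8.38]. Shrink $B$ so that the family $(u(x))_{x\in X}$ is stable, with span $E_1\ne\{0\}$. If $E_1=E$, its graph is the required model.

Suppose that $E_1\ne E$. Let $F$ be the closed set of parameters fitted, for $\Gamma$, by vectors of $E_1^\perp$. If $F$ has interior points in every $\Pi(B')$, then projecting $\Gamma$ onto $E_1^\perp$ gives a model of smaller dimension.

Otherwise $F$ is nowhere dense in some $\Pi(B_1)$. For each subbox $B'\subset B_1$, the fitted parameters outside $F$ then have interior points in $\Pi(B')$. The vectors fitting them have nonzero projections onto $E_1$, and these projections fit the same parameters for the graph of $u$. So the graph of $u$ over $X\cap B_1$ is a model in $E_1$. In both cases minimality is contradicted. ∎

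We shall use the following form of Mycielski's theorem [12]. Let $Y$ be a nonempty Polish space without isolated points, and let finitely many comeager sets $\Omega_l\subset Y^{m_l}$ be given. Then some dense countable union of Cantor sets in $Y$ has all its $m_l$-tuples of distinct points in $\Omega_l$, for every $l$.

**Lemma 4.2.** *Let $u:X\to E$ be continuous and nowhere zero, with $X$ comeager in a box. Then there are a subbox $I_1\times\dots\times I_n$ and a product $T\subset X$ as in Section 3 such that the functions $\langle u(\cdot),v\rangle$, $v\in E$, form a regular space on $T$.*

**Proof.** For a subbox $B'$, let $\rho_i(B')$ be the largest dimension of $\operatorname{span}u(X\cap B'\cap\ell)$, over lines $\ell$ parallel to the $i$th axis. Choose $B'=I_1\times\dots\times I_n$ to minimize $\sum_i\rho_i(B')$. Then each $\rho_i$ is constant on the subboxes of $B'$.

Consider the first direction, and put $\rho:=\rho_1(B')$ and $I':=I_2\times\dots\times I_n$. The tuples $(t_1,\dots,t_\rho,y)\in I_1^\rho\times I'$ with every $(t_j,y)\in X$ form a comeager set. Those for which the $u(t_j,y)$ are also independent form a relatively open subset $\Omega_1$. We show that $\Omega_1$ is dense, and hence comeager.

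Call $y$ *good* if $\{t:(t,y)\in X\}$ is dense in $I_1$. Good points are dense in $I'$ by the Kuratowski–Ulam theorem [10, 8.41]. Let $J\subset I_1$ be an open interval and $Y_0\subset I'$ a subbox. Some line in the first direction contains $\rho$ points of $X\cap(J\times Y_0)$ with independent images. Any points of $X$ sufficiently near these also have independent images. So there is a subbox $Y_1\subset Y_0$ such that $u(X\cap(J\times\{y\}))$ has rank $\rho$ for every good $y\in Y_1$.

Given intervals $J_1,\dots,J_\rho$, repeat this step $\rho$ times and take a good $y$ in the last subbox. We can then choose $t_j\in J_j$ successively so that the $u(t_j,y)$ are independent. This proves density. Define $\Omega_2,\dots,\Omega_n$ in the same way.

Apply Mycielski's theorem to the disjoint union of $I_1,\dots,I_n$, with the relations $X,\Omega_1,\dots,\Omega_n$. No condition is imposed on tuples whose entries do not lie in the prescribed intervals. Let $T_i$ be the part of the resulting set in $I_i$. It is uncountable in every subinterval, and $T\subset X$.

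On a line of $T$ in direction $i$, the images of any $\rho_i(B')$ distinct points are independent, so they span the image of the line. A function $\langle u(\cdot),v\rangle$ with that many zeros on the line therefore vanishes on it. ∎

**Theorem 4.3.** *Every model for orthants has dimension at least $3^n-1$. Every model for boxes has dimension at least $5^n-2^n$.*

**Proof.** Take the model of Lemma 4.1, and apply Lemma 4.2 to obtain a regular space $G$ on a product $T$ that is dense in a subbox $B'$. By (i) and continuity, $u(T)$ spans $E$. Thus $v\mapsto\langle u(\cdot),v\rangle$ is an isomorphism of $E$ onto $G$.

By (ii), some product of open intervals in $\Pi(B')$ consists of fitted parameters. Let $W$ be the set of its points whose entries lie in the corresponding sets $T_i$. If $v$ fits $w\in W$, then $g:=-\langle u(\cdot),v\rangle$ is a nonzero member of $G$. It is nonpositive on $C_w$ and nonnegative off $\overline{C_w}$.

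By continuity, $g$ vanishes at the points of $T$ in the relative interior of any facet of $C_w$. These points form a nonempty open subset of a hyperplane of $T$. By regularity, $g$ vanishes on that whole hyperplane.

Theorem 3.2(b) now applies. For orthants take $k_i=1$ and $\varepsilon_{i1}=1$. For boxes take $k_i=2$, $\varepsilon_{i1}=-1$ and $\varepsilon_{i2}=1$. ∎

**Corollary 4.4.** *If $X\subset\mathbb R^n$ is dense in some open box, then (1.2) and (1.3) hold.*

**Proof.** The upper bounds follow from Theorem 2.2. For the lower bounds, let the components of $u:X\to\mathbb R^D$ be a basis of a representing space. Choose a box $B$ in which $X$ is dense and $(u(x))$ is stable, with span $E$.

For $w\in\Pi(B)$, the set $C_w$ meets $X\cap B$. So a vector representing $C_w$ has nonzero projection onto $E$, and this projection fits $w$. The graph of $u$ over $X\cap B$ is thus a model of dimension at most $D$. ∎

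Taking $X=\mathbb Q^n$ shows that Theorem 2.3 is asymptotically sharp. For $n=1$ the lower bounds, 2 and 3, are attained by linear and quadratic polynomials. For $n\ge2$ the exact values are not determined here.

The same dimensions govern a finite problem. Say that $u:\{1,\dots,N\}^n\to\mathbb Z^D$ *represents* orthants, or boxes, if the trace of each on the grid has the form $\{x:\langle u(x),v\rangle>0\}$ with $v\in\mathbb R^D$. The representation (1.1) uses integers exponentially large in $N$. Reducing them to polynomial size forces the dimension to be exponential in $n$.

**Theorem 4.5.** *Fix $n$. Let $D_0$ and $D_1$ be the lower and upper bounds in (1.2) for orthants, or in (1.3) for boxes.*

(a) *For some $c=c(n)$ and every $N\ge2$, there is a representation with $D=D_1$ and $\max|u|\le N^c$.*

(b) *If $D<D_0$ and $c>0$, then for all sufficiently large $N$ there is no representation with $\max|u|\le N^c$.*

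**Proof.** (a) Take the least $m$ with $2^m>N+1$, and place $0,1,\dots,N+1$ in $[0,1)$ by dividing by $2^m$. These values suffice as endpoints for all nonempty traces, and $\emptyset=\mathrm{pos}(0)$. At these values, $M^{2m}\varphi$ and $M^{2m}\psi$ are integers of size $N^{O(1)}$. The spanning functions in Theorem 2.2 are integer polynomials of degree at most $4n$ in the $\varphi(x_i)$ and $\psi(x_i)$. Multiplying them by $M^{8nm}$ proves (a).

(b) Suppose that such representations exist for infinitely many $N$. Passing to subgrids and doubling $c$, we may assume that $N=2^m$. We shall construct a model of dimension at most $D$, contrary to Theorem 4.3.

For a dyadic cube $Q$ of the grid, let $r(Q):=\dim\operatorname{span}u(Q)\ge1$. Let $\operatorname{vol}(Q)$ be the largest $r(Q)$-dimensional volume of a parallelepiped spanned by $r(Q)$ vectors of $u(Q)$. Gram determinants of integer vectors are integers, so

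$$1\le\operatorname{vol}(Q)\le2^{cDm}.$$

Put $K:=4cD^2$ and $l:=\lfloor m/(4D)\rfloor$. Call $Q$ *balanced* if every dyadic subcube $Q'$ lying $j\le l$ generations below it satisfies

$$r(Q')=r(Q),\qquad\operatorname{vol}(Q')\ge2^{-Kj}\operatorname{vol}(Q).$$

Start from the whole grid. As long as the current cube is not balanced, move to a subcube that violates one of these conditions. The moves that lower $r$ descend at most $Dl\le m/4$ generations in all. For each value of $r$, the moves that preserve it descend at most $cDm/K=m/(4D)$ generations in all. Hence we stop at a balanced cube $Q_m$ of side at least $2^{m/2}$.

Let $r:=r(Q_m)$, and express the vectors of $u(Q_m)$ in a basis that attains $\operatorname{vol}(Q_m)$. By Cramer's rule their coordinates lie in $[-1,1]$. Each subcube $j\le l$ generations below $Q_m$ contains $r$ points whose coordinate vectors have determinant at least $2^{-Kj}$ in absolute value.

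Rescale $Q_m$ so that its points are the centers of the cells of a dyadic subdivision of $[0,1]^n$. The graph of the coordinate vectors is then a finite set $\Gamma_m\subset[0,1]^n\times[-1,1]^r$. Along a subsequence, $r$ is constant and $\Gamma_m$ converges in the Hausdorff metric. Let $\Gamma$ be the part of the limit over $B:=(0,1)^n$.

Every subbox of $B$ contains a closed dyadic cube, so the determinant bounds give (i). If $w\in\Pi(B)$, then for large $m$ the set $C_w$ meets the rescaled grid, and its trace is represented by a unit vector $v_m\in\mathbb R^r$. Any limit point of the $v_m$ fits $w$ for $\Gamma$. So (ii) holds, and $\Gamma$ is a model of dimension $r\le D$. ∎

## 5. Positivity sets of smooth functions

The functions of Lemma 2.1 are discontinuous. They can be replaced by using the quasi-helices of Kahane [9]. We need the following case of Talagrand's theorem [15]: for $0<\delta<1$ there are $m=O(\delta^{-2})$ and $\gamma:\mathbb R\to\mathbb R^m$ such that, for all $s,t$,

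$$(1-\delta)|s-t|\le|\gamma(s)-\gamma(t)|^2\le(1+\delta)|s-t|.$$

**Theorem 5.1.** *For all $k,n\ge1$ there is a space $G$ of $C^{2k-1}$ functions on $\mathbb R^n$ with $\mathscr O_n\subset\mathrm{pos}(G)$ and $\dim G=O(n^3(2k+1)^n)$.*

**Proof.** Take $\delta:=1/(2n)$, and now define

$$p(x,a):=2k(2k-1)\int_x^a(t-x)^{2k-2}|\gamma(t)-\gamma(a)|^2\,dt,\qquad q(x,a):=(a-x)^{2k}.$$

Both vanish for $x=a$, and otherwise $|p/q-\operatorname{sgn}(a-x)|\le\delta$. With $p_i,q_i$ as before, the orthant with corner $a$ is therefore the positivity set of

$$\sum_ip_i\prod_{j\ne i}q_j-(n-1)\prod_iq_i.$$

For each $a$, the function $|\gamma(\cdot)-\gamma(a)|^2$ is a combination of $m+2$ fixed continuous functions $h$, namely $1$, $|\gamma|^2$ and the components of $\gamma$. So $p(\cdot,a)$ is a combination of polynomials of degree at most $2k-2$ and of the $C^{2k-1}$ functions $\int_0^x(t-x)^{2k-2}h(t)\,dt$. The dimension needed is at most $(2k+1)^n+n(m+2k+1)(2k+1)^{n-1}$. ∎

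By Corollary 4.4, requiring $C^1$ functions thus raises the least dimension for orthants by a factor of at most $O(n^3)$. Infinite differentiability cannot be had in any finite dimension.

**Theorem 5.2.** *If $n\ge2$, no finite-dimensional space $G$ of $C^\infty$ functions on $\mathbb R^n$ satisfies $\mathscr O_n\subset\mathrm{pos}(G)$.*

**Proof.** Suppose that $G$ is such a space. By restriction to a coordinate plane we may take $n=2$.

Let $u$ be a vector of smooth functions on a rectangle, and $\partial$ one of the two partial derivatives. Take the largest $N$ such that $u,\partial u,\dots,\partial^{N-1}u$ are independent at some point. On a rectangle about that point, $\partial^Nu=\sum_{j<N}c_j\partial^ju$ with continuous coefficients $c_j$. Suppose that a linear combination $h$ of the components has $\partial^jh=0$ for all $j<N$ at some point of this rectangle. By uniqueness for linear differential equations, $h$ vanishes on the whole segment of the rectangle through that point in the direction of $\partial$.

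Apply this first to a basis of $G$ and $\partial_1$, obtaining $N$ and a rectangle. Within that rectangle, apply it to a basis of $\sum_{j<N}\partial_1^jG$ and $\partial_2$, obtaining a rectangle $B$.

Let $a\in B$, let $g\in G$ represent the orthant with corner $a$, and let $\sigma$ be the vertical segment of $B$ through $a$. The function $g$ does not vanish identically on the horizontal segments of $B$ below $a$. So there is a least $j<N$ for which $\partial_1^jg$ does not vanish identically on $\sigma$. By the second application, it does not vanish identically on any subsegment of $\sigma$.

Hence there are $y<a_2<y'$ such that the Taylor expansions of both $g(\cdot,y)$ and $g(\cdot,y')$ at $a_1$ begin with a nonzero term of degree $j$. The first function is positive to the left of $a_1$ and nonpositive to the right, so $j$ is odd. The second is nonpositive on both sides, so $j$ is even. This is a contradiction. ∎
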